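# Learning One-Variable Pattern Languages by Comparing Strings of Equal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-variable pattern is a string of constants and occurrences of a variable $x$. Its language arises by replacing $x$ with arbitrary non-empty strings. Erlebach, Rossmanith, Stadtherr, Steger, and Zeugmann proved that these languages can be learned from positive data in expected total learning time $O(\ell^2\log\ell)$, where $\ell$ is the expected length of an example and examples of equal length are equally likely.

We give a short proof of this theorem under the same assumptions. Our learner compares examples of equal length position by position. It commutes with substitution, so the only target that has to be analyzed is the pattern $x$. For that target, the pigeonhole principle and a union bound suffice.

Separately, we give a direct proof of the same authors' $O(n^2\log n)$ bound for computing descriptive one-variable patterns, and lower it to $O(n^2)$.

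## 1. Introduction

Take a few strings of equal length generated by the pattern $1x0x$, and write them one below the other:

$$
\begin{matrix}
1&000&0&000\\
1&110&0&110\\
1&100&0&100\\
1&011&0&011
\end{matrix}
$$

The pattern can be read off without knowing where the gaps are. Keep the constant columns, pick one non-constant column and write $x$ for every copy of it, and delete all other columns. With too few rows this recipe may keep too much, but its result is never shorter than the target. A learner can therefore apply it to every length separately and believe the shortest result. We show that this is all one needs.

Pattern languages were introduced by Angluin [1], who proved them learnable from positive data in the model of Gold [3]. Lange and Wiehagen [4] gave a learner that merges the shortest examples position by position and ignores all others. Its average-case behavior was studied by Zeugmann [8] and by Rossmanith and Zeugmann [6]. It has to wait for shortest strings of the target language, however improbable they are.

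For one variable, Erlebach *et al.* [2] removed this dependence. Their main learning result is that a single algorithm learns from every text, converges with probability 1 on random examples, and has expected total learning time $O(\ell^2\log\ell)$ (cf. [2, Theorems 2–4]). Their Algorithm 1LA has three phases. It waits for a short string, waits for a different string, and then works through lists of candidate patterns, restarting whenever the common prefix of the examples shrinks. The proof first constructs and counts the candidates. It then uses six further lemmas to show that wrong candidates are refuted quickly and to bound the cost of the phases.

Reischuk and Zeugmann [5] later achieved linear expected total learning time for a wide class of distributions. That stronger bound rests on a combinatorial study of the symmetries of strings, which serve to locate the substituted string inside an example.

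We prove all three guarantees of [2] for a different learner. There are no phases, no lists of candidates, no tests of hypotheses against examples, and no combinatorics on words. Comparing strings position by position is the idea of Lange and Wiehagen [4]. What we add is the deletion of columns, which makes examples of every length useful, and the resulting reduction to the target $x$. The proof uses no result on pattern languages.

After fixing notation, we present the learner in Section 2 and prove the main theorem in Section 3. Section 4 treats the sequential algorithm of [2] for descriptive patterns, on which the main theorem no longer depends. The parallel and query algorithms of [2] are separate results and are not considered here.

### 1.1. *One-Variable Patterns*

Let $\mathcal A=\{0,1,\dots\}$ be a finite alphabet with at least two letters, called *constants*. A *pattern* is a non-empty string over $\mathcal A\cup\{x\}$. We write $|w|$ for the length of a string $w$ and $w(j)$ for its $j$-th symbol. For any strings $v$ and $w$, let $v[w]$ be the result of replacing every $x$ in $v$ by $w$. The language of a pattern $\pi$ is $L(\pi)=\{\pi[\alpha]\mid\alpha\in\mathcal A^+\}$.

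We order patterns by length, and patterns of equal length lexicographically, with $x$ preceding all constants. Thus $x$ is the least pattern. If $\pi$ contains $x$, then $\varrho\mapsto\pi[\varrho]$ preserves this order. Indeed, a longer $\varrho$ has a longer image, and for arguments of equal length the comparison is decided within the first substituted copy.

### 1.2. *The Learning Model*

A learner reads examples $s_1,s_2,\ldots\in L(\pi)$ and outputs a pattern after each one. It *converges* to $\pi$ if all but finitely many outputs equal $\pi$. Its *total learning time* is the number of steps up to and including the round from which on it outputs only $\pi$. As in [2], steps are counted on a unit-cost random access machine.

A *text* is a sequence of examples containing every string of $L(\pi)$. A probability distribution on $L(\pi)$ is *proper* if strings of equal length are equally likely and the expected length $\ell$ is finite. Random examples are drawn independently. Logarithms inside $O(\cdot)$ are understood to be at least 1.

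## 2. A Learning Algorithm that Commutes with Substitution

For each length $n$ seen so far, the learner keeps a *template* $T_n$. This is a string of length $n$ made of constants, $x$, and a blank symbol $\square$.

***Algorithm* 1**

On reading an example $s$ of length $n$, do the following.

1. Apply the first rule that fits.
   - (a) If $T_n$ is undefined, set $T_n\leftarrow s$.
   - (b) If $T_n$ contains no $x$, write $x$ into $T_n$ wherever $T_n$ and $s$ differ.
   - (c) Otherwise, let $d$ be the position of the first $x$ in $T_n$, and let $c=s(d)$. Write $\square$ into $T_n$ wherever $T_n[c]$ and $s$ differ.
2. Let the *guess* of this round be $T_n$ with its blanks omitted. Output the least guess made so far.

The first $x$ of a template is never overwritten, and blanks appear only after an $x$ has appeared. So every guess is non-empty, and hence a pattern.

A round takes $O(|s|)$ steps. The templates can be kept in a linked list whose $n$-th cell is reached, or created, in $O(n)$ steps. The new guess is compared only with the previous output, and the smaller of the two has length at most $n$.

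**Example 1** On the four strings from the introduction, the algorithm proceeds as follows.

| Example | Rule | Template $T_8$ | Output |
|---|---|---|---|
| $10000000$ | (a) | $10000000$ | $10000000$ |
| $11100110$ | (b) | $1xx00xx0$ | $1xx00xx0$ |
| $11000100$ | (c) | $1x\square 00x\square 0$ | $1x00x0$ |
| $10110011$ | (c) | $1x\square\square 0x\square\square$ | $1x0x$ |

For $\pi=1x0x$, the outputs are $\pi[000]$, $\pi[xx0]$, $\pi[x0]$, and $\pi[x]$. The next lemma explains this.

LEMMA 1. *Let $\pi$ be a pattern containing $x$. If Algorithm 1 outputs $\varrho_1,\varrho_2,\dots$ on input $\alpha_1,\alpha_2,\ldots\in\mathcal A^+$, then it outputs $\pi[\varrho_1],\pi[\varrho_2],\dots$ on input $\pi[\alpha_1],\pi[\alpha_2],\dots$*

*Proof.* We have $|\pi[\alpha]|=|\pi[\alpha']|$ if and only if $|\alpha|=|\alpha'|$. So the templates of the two runs correspond one to one and are created in the same rounds. We show by induction that if $U$ is a template of the first run, then its partner in the second run is $\pi[U]$. Rule (a) establishes this.

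For a later update, write $\pi[U]$ above the new example $\pi[\alpha]$. Each constant of $\pi$ stands above itself, and each copy of $U$ stands above a copy of $\alpha$. Since $\pi[U]$ contains $x$ exactly when $U$ does, both runs use the same rule. In rule (c) they use the same letter $c$, because the first $x$ of $\pi[U]$ is the first $x$ in the first copy of $U$. Hence the second run leaves the constants of $\pi$ alone, and changes each copy of $U$ exactly as the first run changes $U$. This completes the induction.

Omitting the blanks, we see that whenever the first run guesses $\varrho$, the second guesses $\pi[\varrho]$. Since $\varrho\mapsto\pi[\varrho]$ preserves the order, the least guesses correspond as well. ∎

## 3. Bounding the Expected Total Learning Time

By Lemma 1 it is enough to understand the target $x$. As $x$ is the least pattern, the algorithm has converged as soon as it guesses $x$ once.

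LEMMA 2. *Let $\alpha_1,\alpha_2,\dots$ be drawn from a proper distribution on $\mathcal A^+$ with expected length at most $\ell$. Let $N$ be the first round in which Algorithm 1 guesses $x$. Then $E(N)\le 8\ell\,(3+\ln(2\ell))$.*

*Proof.* By Markov's inequality, an example has length at most $2\ell$ with probability at least $1/2$. So some length $m\le2\ell$ has probability $p\ge1/(4\ell)$. We follow the template $T_m$ only.

The expected wait for a first example of length $m$ is $1/p$ rounds. The expected further wait for a different one is at most $2/p$ rounds. From then on, $T_m$ has its first $x$ in a fixed position $d$. The guess $x$ is made once all other positions are blank.

Consider a non-blank position $j\ne d$. It survives an example $\alpha$ of length $m$ only if $\alpha(j)$ equals the constant $T_m(j)$ or, in case $T_m(j)=x$, the letter $\alpha(d)$. Given its length, $\alpha$ is uniform on $\mathcal A^m$, so this has probability $1/|\mathcal A|\le1/2$. Thus each round blanks position $j$ with probability at least $p/2$, whatever happened before. By the union bound, the probability that some position $j\neq d$ is non-blank after $t$ more rounds is at most $m(1-p/2)^t\le me^{-pt/2}$. The expected number of these rounds is therefore at most

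$$
\sum_{t\ge0}\min\{1,me^{-pt/2}\}\;\le\;1+\int_0^\infty\min\{1,me^{-pt/2}\}\,dt\;=\;1+\frac{2+2\ln m}{p}.
$$

Adding the three waiting times gives $E(N)\le(6+2\ln m)/p\le8\ell\,(3+\ln(2\ell))$. ∎

The main theorem now follows.

THEOREM 1. *For every one-variable pattern $\pi$, Algorithm 1 converges to $\pi$ on every text for $L(\pi)$. If the examples are drawn from a proper distribution on $L(\pi)$ with expected length $\ell$, then it converges to $\pi$ with probability 1, and its expected total learning time is $O(\ell^2\log\ell)$.*

*Proof.* If $\pi$ contains no $x$, then every example and every output equals $\pi$, and the total learning time is $O(\ell)$. Otherwise, each example is $s_i=\pi[\alpha_i]$ for a unique $\alpha_i\in\mathcal A^+$. Let $N$ be the first round in which the run on $\alpha_1,\alpha_2,\dots$ guesses $x$. By Lemma 1, the run on $s_1,s_2,\dots$ outputs $\pi[x]=\pi$ from round $N$ on.

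For a text, both $0$ and $1$ occur among the $\alpha_i$. Hence, in the run on the $\alpha_i$, the template of length 1 becomes $x$, and $N$ is finite.

For random examples, the $\alpha_i$ are independent, strings of equal length are equally likely values of $\alpha_i$, and $|\alpha_i|\le|s_i|$. So Lemma 2 applies. In particular, $N$ is finite with probability 1. The total learning time is $O(|s_1|+\dots+|s_N|)$. The event $N\ge i$ is determined by $s_1,\dots,s_{i-1}$ and is thus independent of $s_i$. As in Wald's identity [7], we obtain

$$
E\Big(\sum_{i=1}^N|s_i|\Big)=\sum_{i\ge1}E(|s_i|)\Pr(N\ge i)=\ell\,E(N)\le8\ell^2\,(3+\ln(2\ell)).\qquad∎
$$

## 4. Computing Descriptive Patterns

This section is independent of Sections 2 and 3. A *sample* is a finite non-empty set $S\subseteq\mathcal A^+$, and its *size* $n$ is the sum of the lengths of its strings. A pattern $\pi$ is *consistent* if $S\subseteq L(\pi)$. It is *descriptive* if, in addition, no consistent pattern generates a proper subset of $L(\pi)$.

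The search below is that of [2, Section 2], and looking for a longest consistent pattern goes back to Angluin [1]. The correctness proof in [2] invokes Angluin's characterization of inclusion between one-variable pattern languages. We need only the following elementary fact.

LEMMA 3. *Let $\tau$ and $\pi$ be patterns containing $x$. If $L(\tau)\subseteq L(\pi)$ and $|\tau|\le|\pi|$, then $\tau=\pi$.*

*Proof.* The distinct strings $\tau[0]$ and $\tau[1]$ lie in $L(\pi)$ and have length at most $|\pi|$. So they equal $\pi[a]$ and $\pi[b]$ for letters $a\ne b$. Both patterns thus have $x$ exactly where these two strings differ, and the common letter elsewhere. ∎

THEOREM 2. *Let $S$ be a sample of size $n$ whose shortest string has length $m$. A descriptive one-variable pattern for $S$ can be computed in time $O(nm\log m)$, and also in time $O(n^2)$.*

*Proof.* Let $s$ be a shortest string of $S$. If $S=\{s\}$, output $s$. Otherwise every consistent pattern contains $x$. Let $u$ be the longest common prefix of $S$. If $u=s$, replace the last letter of $s$ by $x$. The result is consistent and no consistent pattern is longer, so it is descriptive by Lemma 3.

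Now let $u\ne s$. Call a consistent pattern beginning with $ux$ a *candidate*. The pattern $ux$ is one. Any longest candidate $\pi$ is descriptive. To see this, let $S\subseteq L(\tau)\subseteq L(\pi)$. Both $S$ and $L(\pi)$ have longest common prefix $u$, and hence so does $L(\tau)$. Thus $\tau$ is a candidate, and $\tau=\pi$ by Lemma 3.

Consider a candidate $uxw_1xw_2\cdots xw_k$, where $w_j\in\mathcal A^*$, that generates each $t\in S$ by the substitution $\alpha_t$. We can recover it from $k$ and $i=|\alpha_s|$ alone. First, $\alpha_t$ consists of the $i+(|t|-|s|)/k$ letters following $u$ in $t$. By the choice of $u$, the $\alpha_t$ do not all begin with the same letter. So we remove $u$ from all strings, and repeat for $j=1,\dots,k$:

> Remove $\alpha_t$ from the front of each string $t$. The longest common prefix of the remainders is $w_j$. Remove it, too.

Try this for all positive integers $k,i$ with $ki\le m$. Reject a trial if some $\alpha_t$ is undefined or is not found where it is to be removed, or if anything remains at the end. The surviving trials yield exactly the candidates, and we output a longest one. There are $\sum_{k\le m}\lfloor m/k\rfloor=O(m\log m)$ trials, each taking $O(n)$ steps. This proves the first bound.

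For the second bound, tabulate the length of the longest common prefix of any two suffixes of sample strings. An entry is 0 unless both suffixes begin with the same letter, in which case it is 1 plus the entry obtained by dropping that letter. So the table takes $O(n^2)$ steps. Each repetition above now needs only $O(|S|)$ look-ups. For fixed $k$, all trials together cost $O((m/k)\cdot k\cdot|S|)=O(n)$, and there are $m\le n$ values of $k$. The candidate for $(k,i)$ has length $m-k(i-1)$, so only the best one needs to be written out. ∎

## 5. Conclusions and Open Problems

Each factor in the bound $O(\ell^2\log\ell)$ has a plain meaning. Some length recurs every $O(\ell)$ rounds on average, $O(\log\ell)$ examples of that length separate the columns, and an example costs $O(\ell)$ steps on average. By Lemma 1, the shape of the target plays no role.

Algorithm 1 pays for its simplicity with memory. It stores one template for each length it has seen, whereas Algorithm 1LA stores only a constant number of strings. Nor does it attain the linear bound of [5]. It would be interesting to know whether a learner that commutes with substitution can combine examples of different lengths and attain that bound with an equally short analysis.
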